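# POLYNOMIAL LAGRANGE-TYPE FUNCTIONS IN CONSTRAINED GLOBAL OPTIMIZATION: THE LEAST DEGREE AND THE OPTIMALITY OF TWO-STEP CONVOLUTION

Claude

*Autonomous unpublished manuscript*

We determine the degree that a polynomial in the objective function and the constraints must have in order to serve as a Lagrange-type function with duality gap at most $\varepsilon$. For normalized calm problems with $m\ge2$ inequality constraints and $\varepsilon\le1/4$, the worst-case degree is of order $m\log m\,\log(1+1/(m\sqrt\varepsilon))$. It is asymptotic to $\pi^{-2}m\log m\,\log(1/(m^2\varepsilon))$ as $m\to\infty$ and $m^2\varepsilon\to0$. Both the order and the constant are attained by a rational two-step convolution with cleared denominators. Functions of the classical form $f+p(g)$ need degree of order $\varepsilon^{-1/2}\log m$. The main step is a lower bound for polynomials that separate the negative orthant from the other orthants. It also gives the order of the threshold degree of a conjunction of $m$ majority functions on disjoint sets of $n$ variables, for all $m\ge2$ and odd $n$.

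Keywords: Constrained optimization; Auxiliary function; Convolution function; Separation function; Duality gap; Threshold degree

## 1 INTRODUCTION

Lower bounds in constrained global optimization are usually obtained by minimizing, without constraints, some combination of the data. A linear combination is simple but leaves a duality gap. Suitable nonsmooth combinations remove the gap. In this paper we ask how nonlinear the combination has to be for a prescribed accuracy, when nonlinearity is measured by polynomial degree.

We deal with the problem $P(f,g)$:

> *minimize $f(x)$ over all $x\in X$ with $g^i(x)\le0$, $i=1,\dots,m$, where $X$ is an arbitrary set and $f,g^i:X\to\mathbb R$.*

Its optimal value $\rho$ is assumed finite. Let $h$ be a function which is negative on
$$\mathcal H^-=\{(u,v)\in\mathbb R\times\mathbb R^m: u<0,\ v\le0\}.$$
If the auxiliary function
$$M(x,\eta)=h(f(x)-\eta,\,g(x))\tag{1}$$
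is nonnegative on $X$, then $\eta\le\rho$. We say in this case that $h$ *certifies* $\eta$. This is the separation scheme of Giannessi [9], in the form given by Evtushenko, Rubinov and Zhadan [7]. The Lagrangian and the usual penalty functions correspond to the additive form $h(u,v)=u+p(v)$. It is argued in [7] that the objective should also be allowed to enter nonlinearly. The form proposed there is the *two-step convolution* $h(u,v)=\varphi(u,\psi(v))$, in which the constraints are first merged into one.

Conditions for a zero duality gap and for exactness of such functions are now well understood (see [5, 6, 8, 16]). They do not say how much is gained by leaving the additive form, or how much is lost by keeping to two steps. We answer both questions for polynomials $h$. This class contains the Lagrangian, and it preserves smoothness and polynomiality of the data. Additive polynomial functions underlie the relaxations in [12] and the proof of the effective Positivstellensatz in [1].

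Let $\mathcal D(m,\varepsilon)$ be the least degree that suffices to certify $\rho-\varepsilon$ for every normalized calm problem (the class is defined in Section 7). The polynomial may depend on the problem. We prove that, for $m\ge2$ and $0<\varepsilon\le1/4$,
$$\mathcal D(m,\varepsilon)\asymp m\log m\,\log\Big(1+\frac1{m\sqrt\varepsilon}\Big),\tag{2}$$
and that
$$\mathcal D(m,\varepsilon)\sim\frac1{\pi^2}\,m\log m\,\log\frac1{m^2\varepsilon}\qquad(m\to\infty,\ m^2\varepsilon\to0).\tag{3}$$
For the additive form the answer is $\varepsilon^{-1/2}\log m$. Thus the worst-case gap at degree $d$ first decreases like $(\log m/d)^2$, and in this range the additive form is optimal up to a constant factor. Once $d$ exceeds the order $m\log m$, the gap decreases geometrically, but only if the additive form is abandoned. A two-step convolution, multiplied by a positive denominator, attains both (2) and (3).

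The underlying question is the degree of a polynomial which is negative on $[-1,-\delta]^m$ and nonnegative on the reflections of this cube in the other orthants. In computational complexity this is known as the threshold degree of an intersection of halfspaces, and the closest earlier work comes from there. Beigel, Reingold and Spielman [2], using Newman's rational functions [14], gave a construction of degree $O(m\log m\log(1/\delta))$. Chebyshev polynomials give $O(\delta^{-1/2}\log m)$; see [10, 11] for both bounds. For $m=2$, Minsky and Papert [13] showed that the degree is unbounded, O'Donnell and Servedio [15] came within a $\log\log$ factor of $\log(1/\delta)$, and Sherstov [17] removed that factor. For growing $m$, the strongest tool known to us is Sherstov's composition theorem [18]. It reduces the question to one-sided rational approximation, but only up to a factor of order $\log m$. Our contribution is a lower bound without this loss. It has the right order in the whole range of the parameters, for real and for integer values, and it yields the constant in (3).

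Section 2 contains the definitions. Section 3 gives the upper bounds, which refine the constructions just mentioned. The lower bounds are proved in Sections 4 and 5. The least degree of a convolution polynomial is found in Section 6, and (2) and (3) are derived in Section 7.

## 2 PRELIMINARIES

The following notation is used throughout:

- $\log$ is the natural logarithm;
- $a\asymp b$ means that $a/b$ lies between two positive absolute constants, and the constants in $O(\cdot)$ are also absolute;
- $\|v_+\|=\max(0,v^1,\dots,v^m)$ for $v\in\mathbb R^m$;
- $T_\nu$ is the Chebyshev polynomial of degree $\nu$;
- $V_\delta=[-1,-\delta]\cup[\delta,1]$;
- $W_{J,K}=\{t\in\mathbb Z: J\le|t|\le K\}$ for positive integers $J\le K$, and $W_K=W_{1,K}$.

Degree means total degree unless stated otherwise, and always $m\ge2$.

**Definition 2.1.** *Let $V\subset\mathbb R\setminus\{0\}$ contain numbers of both signs. A polynomial $q$ on $\mathbb R^m$ is called a* **convolution polynomial** *on $V$ if $q(z)<0$ at the points $z\in V^m$ with all coordinates negative, and $q(z)\ge0$ at all other points of $V^m$. The least degree of such a polynomial is denoted by $d_m(V)$.*

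This is a version, restricted to $V^m$, of the strictly common convolution functions of [7, Definition 5.4]. Clearly $d_m(V)\ge1$. This number is invariant under positive scaling of $V$ and is nondecreasing in $V$. Fixing a coordinate at a negative value shows that it is also nondecreasing in $m$.

**Definition 2.2.** *A polynomial is called* **two-step** *on $V$ if it has the form*
$$q(z)=\Big(\sum_{i=1}^m r(z^i)-1\Big)\prod_{i=1}^mD(z^i),\qquad r=N/D,\tag{4}$$
*where $N$ and $D$ are polynomials in one variable and $D>0$ on $V$.*

If $z=(u,v)$, then (4) is a positive multiple of $\varphi(u,\psi(v))$, where $\psi(v)=\sum_i r(v^i)$ and $\varphi(u,w)=r(u)+w-1$. A positive factor does not affect the sign of (1). Note that (4) is a convolution polynomial whenever $0\le r<1/m$ at the negative points of $V$ and $r>1$ at the positive ones.

For $0<\delta\le1$ put
$$\Phi(m,\delta)=m\log m\,\log\Big(1+\frac1{m\sqrt\delta}\Big),\qquad L=L(m,\delta)=\log\frac1{m^2\delta}.$$
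Then
$$\Phi(m,\delta)\asymp\begin{cases}\delta^{-1/2}\log m,&\delta\ge m^{-2},\\ (1+L)\,m\log m,&\delta\le m^{-2}.\end{cases}\tag{5}$$
In particular, the order of $\Phi$ does not change if $m$ or $\delta$ is multiplied by a constant.

We shall use the identities
$$\frac{t+x}{|t-x|}=\coth\Big(\frac12\Big|\log\frac tx\Big|\Big)\quad(t,x>0),\qquad\int_0^\infty\log\coth\frac\tau2\,d\tau=\frac{\pi^2}4.\tag{6}$$
The second follows from the expansion $\log\coth(\tau/2)=2\sum_{j\text{ odd}}e^{-j\tau}/j$.

## 3 CONSTRUCTION OF CONVOLUTION POLYNOMIALS

In (4) the degree of $D$ is counted $m$ times and the degree of $N$ only once. This asymmetry was exploited in [18]. Accordingly, we use a Newman product for $|t|\le m^{-2}$ and a polynomial for larger $|t|$.

For even $\nu$ consider the polynomial
$$F_\nu(t)=\frac{T_\nu(1+2t)-1}{2\nu^2t}=1+\frac{\nu^2-1}3\,t+\cdots.$$
Its coefficients are nonnegative, and $F_\nu(-\sin^2\alpha)=(\sin\nu\alpha/(\nu\sin\alpha))^2$. Hence
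$$\begin{aligned}&F_\nu(t)<0&&(t<-1),\\&0\le F_\nu(t)\le\min\{1,\,1/(\nu^2|t|)\}&&(-1\le t\le0),\\&F_\nu(t)\ge1+(\nu^2-1)t/3&&(t\ge0).\end{aligned}\tag{7}$$

**Proposition 3.1.** *Let $0<\delta\le1$. There are polynomials $N$ and $D$, with $D>0$ on $\mathbb R$, such that $r=N/D$ satisfies*
$$r<1/m\ \text{ on }(-\infty,-\delta],\qquad r\ge0\ \text{ on }[-1,\infty),\qquad r>1\ \text{ on }[\delta,\infty),\tag{8}$$
*and* (4) *has degree $O(\Phi(m,\delta))$. As $m\to\infty$ and $m^2\delta\to0$, the degree can be made at most $(\pi^{-2}+o(1))Lm\log m$.*

*Proof.* Put $\mu=2\sqrt m$ and $t_*=\max(\delta,m^{-2})$. Let $\nu$ be the least even integer with $\nu^2t_*\ge16$, and let $\ell$ be the least odd integer with $2^\ell\ge\mu$. By (7),
$$F_\nu^\ell\le1/\mu\ \text{ on }(-\infty,-t_*],\qquad F_\nu^\ell\ge\mu\ \text{ on }[t_*,\infty).\tag{9}$$

If $\delta\ge m^{-2}$, put $Q=1$. Otherwise fix an integer $\Lambda\ge2$ and set
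$$I_\Lambda=\int_{1/\Lambda}^{\Lambda}\log\coth\frac\tau2\,d\tau,\qquad\kappa=\max\Big\{\Lambda,\Big\lceil\frac{\log\mu}{4I_\Lambda}\Big\rceil\Big\},\qquad Q(t)=\prod_{j=-\Lambda\kappa}^{\lceil\kappa L\rceil+\Lambda\kappa}(t+\delta e^{j/\kappa}).$$
Let $t\in[\delta,m^{-2}]$. On each side of $t$, the $i$-th nearest of the points $\delta e^{j/\kappa}$ lies at logarithmic distance at most $i/\kappa$, for $1\le i\le\Lambda\kappa$. Therefore, by (6),
$$\frac{Q(-t)^2}{Q(t)^2}\le\prod_{i=1}^{\Lambda\kappa}\tanh^4\frac i{2\kappa}\le e^{-4\kappa I_\Lambda}\le\frac1\mu.\tag{10}$$
For every $t\ge0$ this ratio is at most $1$.

Let $N=Q^2F_\nu^\ell$. This polynomial is nonnegative on $[-1,\infty)$, and $N\ge N(0)>0$ on $[0,\infty)$. It follows from (7), (9) and (10) that
$$\mu N(t)\le Q(-t)^2\quad(t\le-\delta),\qquad N(t)\ge\mu Q(-t)^2\quad(t\ge\delta).\tag{11}$$
Hence (8) holds with $D(t)=\sqrt m\,Q(-t)^2+N(0)/3$.

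The degree of (4) is at most $2m\deg Q+\ell\nu$. Here $\ell\nu=O(t_*^{-1/2}\log m)$, and $\deg Q\le\kappa(L+2\Lambda)+2$ when $\delta<m^{-2}$. With $\Lambda=2$ we obtain the first estimate from (5). For fixed $\Lambda$ and $m,L\to\infty$, the degree is at most $(1+o(1))Lm\log m/(4I_\Lambda)$. Since $4I_\Lambda\to\pi^2$ as $\Lambda\to\infty$, the second estimate follows. $\square$

**Proposition 3.2.** *Let $J=\lceil\log m\rceil$. If $K\ge J$, there is a two-step convolution polynomial on $W_K$ whose degree satisfies both estimates of Proposition* 3.1 *with $\delta=J/K$. For every $K$ there is one of degree $K$.*

*Proof.* Suppose first that $\delta<m^{-2}$. In the preceding proof, multiply $Q$ by $\prod_{1\le j<J}(t+j/K)$. Then (11) remains true and extends to the points $\pm j/K$. This gives a convolution polynomial on $K^{-1}W_K$, and the degree increases by at most $2mJ$.

Suppose now that $m^{-2}\le\delta\le1$. We use a device from approximation with small error (see [3, 19]). For $1\le j<J$ put $\nu_j=\lceil\sqrt{K/j}\,\rceil$ and $c_j=(1-\cos(\pi/(2\nu_j)))/j$, so that $c_j\le2/K$. The polynomial $T_{\nu_j}(1+c_jt)^2$ vanishes at $-j$, is at most $1$ on $[-K,0]$, and is at least $1$ for $t\ge0$. With $\nu$ and $\ell$ as before, take $D=1$ and
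$$N(t)=2F_\nu(t/K)^{2\ell}\prod_{1\le j<J}T_{\nu_j}(1+c_jt)^2.$$
Then $0\le N\le1/(2m)$ at the negative points of $W_K$, and $N\ge2$ at the positive ones. The degree is $O(\sqrt{KJ})=O(\Phi(m,\delta))$.

For the last assertion take $D=1$ and $N(t)=\prod_{j=1}^K(t+j)$. $\square$

## 4 TWO INEQUALITIES FOR SEPARATING POLYNOMIALS

Let $A$ and $B$ be disjoint finite subsets of $\mathbb R$, and let $w\ge0$ be a weight on $A\cup B$. We say that a polynomial $P$ on $\mathbb R^m$ *separates* $(A,B)$ if $P>0$ on $A^m$ and $P\le0$ on the rest of $(A\cup B)^m$.

For a function $p$ of one variable put $\|p\|_C=\sum_{t\in C}|p(t)|w(t)$. The *mass* of a subset of $(A\cup B)^m$ is the sum of $|P(z)|\prod_iw(z^i)$ over its points. For $S\subseteq\{1,\dots,m\}$ let $E_S$ be the mass of the set
$$\{z: z^i\in B\text{ for }i\in S,\ z^i\in A\text{ for }i\notin S\}.$$

The first inequality is a primal form of the product construction used in [4, 18].

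**Lemma 4.1.** *Let $P$ separate $(A,B)$ and have degree at most $d$ in each variable. Let $\lambda>0$ be such that*
$$\sum_{A}pw+\lambda\sum_{B}pw\ge0\tag{12}$$
*for every polynomial $p$ of degree at most $d$ which is nonnegative on $A$. Then*
$$\sum_{S\ne\emptyset}\lambda^{|S|}E_S\le E_\emptyset.$$

*Proof.* By the Farkas lemma there is a weight $w'\ge0$ on $A$ such that the left-hand side of (12) equals $\sum_Apw'$ for all $p$ of degree at most $d$. Applying this identity to each variable of $P$ in turn, we get
$$E_\emptyset-\sum_{S\ne\emptyset}\lambda^{|S|}E_S=\sum_{z\in A^m}P(z)\prod_iw'(z^i)\ge0.\qquad\square$$

This already settles the question about two-step convolution if the degree is counted in each variable separately. The following statement sharpens, for sets on the line, a theorem of Sherstov [17], in which the degree increases by a multiplicative factor.

**Theorem 4.1.** *Let $V$ be finite. If some convolution polynomial on $V$ has degree at most $d$ in each variable, then some two-step convolution polynomial on $V$ has degree at most $d+1$ in each variable.*

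*Proof.* Let $A$ and $B$ be the negative and the positive part of $V$, and let $q$ be the given polynomial. For a small $c>0$ the polynomial $P=-q-c$ separates $(A,B)$ and has no zeros in $V^m$.

Consider the convex cone of pairs $(N,D)$ of polynomials of degree at most $d$ with $N\ge0$ on $A$ and $D\le0$ on $B$. We claim that it contains a pair with
$$D>mN\ \text{ on }A,\qquad D>N\ \text{ on }B.\tag{13}$$
Otherwise the separation theorem gives a nonzero weight $w\ge0$ on $V$ such that
$$\sum_A(D-mN)w+\sum_B(D-N)w\le0$$
on the whole cone. Taking $D=0$, we obtain (12) with $\lambda=1/m$. Next take $N=0$, and let $D$ be the restriction of $P$ to the $i$-th variable, the other variables being fixed in $A$. Summing over these variables with their weights, we obtain $E_\emptyset\le E_{\{i\}}$.

Lemma 4.1 now forces $E_S=0$ whenever $|S|\ge2$. For $S=\{1,\dots,m\}$ this means that $w=0$ on $B$. Then $E_\emptyset\le E_{\{i\}}=0$, so $w=0$ on $A$ as well. This contradiction proves (13).

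Subtracting a small constant from $D$, we may assume that $D<0$ on $B$. Then $r=N/D$ lies in $[0,1/m)$ on $A$ and exceeds $1$ on $B$. After multiplying $N$ and $D$ by $-t$, the denominator is positive on $V$, and (4) is the required polynomial. $\square$

Total degree is more difficult. A polynomial can have a high degree in every variable and no higher total degree, as happens for (4) with $D=1$. To deal with this, we split $A$ into a part $A_0$, where polynomials of low degree have almost all their norm, and a remainder $A_1$. The second inequality says that a polynomial of small total degree keeps a fixed proportion of its coordinates in $A_0$.

**Lemma 4.2.** *Let $w>0$, let $A$ be the disjoint union of $A_0$ and $A_1$, and let $0<\gamma\le1/4$ and $\theta=6^{-1/\gamma}$. Assume that there is a linear operator $\mathcal E:\mathbb R^{A_0}\to\mathbb R^{A_1}$ such that:*

1) *$\|\mathcal Ep\|_{A_1}\le\theta\|p\|_{A_0}$ for all $p\in\mathbb R^{A_0}$;*

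2) *$\mathcal E(p|_{A_0})=p|_{A_1}$ for all polynomials $p$ of degree less than $k$.*

*Let $P$ have degree $d\le(1-2\gamma)mk$, and let $G_i$ be the mass of $\{z\in A^m:z^i\in A_0\}$. Then*
$$\sum_{i=1}^mG_i\ge\frac{\gamma m}2E_\emptyset.$$

*Proof.* Let $\mathcal R_0$ and $\mathcal R_1$ be the operators of restriction from $A$ to $A_0$ and $A_1$. Write
$$\mathcal R_1=\mathcal E\mathcal R_0+\Delta.$$
In the weighted $\ell_1$ norms, the operators $\mathcal R_0$, $\mathcal E\mathcal R_0$ and $\Delta$ have norms at most $1$, $\theta$ and $1$, respectively. By 2), $\Delta$ annihilates the polynomials of degree less than $k$.

For $U\subseteq\{1,\dots,m\}$ consider the cell of those $z\in A^m$ for which $z^i\in A_1$ exactly when $i\in U$. The restriction of $P$ to this cell is obtained by applying $\mathcal R_1$ to the variables in $U$ and $\mathcal R_0$ to the others. Substituting the decomposition of $\mathcal R_1$, we get $2^{|U|}$ terms.

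A term with more than $d/k$ factors $\Delta$ vanishes, because each monomial of $P$ has an exponent less than $k$ in one of the corresponding variables. Every other term contains at least $|U|-d/k$ factors $\mathcal E\mathcal R_0$. An operator applied to one variable obeys the same norm bound on the weighted $\ell_1$ space of the product. So, if $|U|>(1-\gamma)m$, the mass of the cell is at most
$$2^{|U|}\theta^{\gamma m}E_\emptyset=2^{|U|}6^{-m}E_\emptyset.$$
Since $\sum_U2^{|U|}=3^m$, these cells together have mass at most $E_\emptyset/2$. Every point of the remaining cells has at least $\gamma m$ coordinates in $A_0$, and the result follows. $\square$

## 5 LOWER BOUNDS VIA INTERPOLATION

We now choose nodes and a weight for which Lemmas 4.1 and 4.2 contradict each other. In this section $A$ consists of positive and $B$ of negative numbers. If $q$ is a convolution polynomial on a symmetric set containing $A\cup B$, then $P(z)=-q(-z)$ separates $(A,B)$.

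For a finite set $C\subset\mathbb R\setminus\{0\}$ and $t\ne0$ put
$$\Pi_C(t)=\prod_{\xi\in C,\ \xi\ne t}\Big|1-\frac t\xi\Big|,\qquad w_C(t)=\frac{\sqrt{|t|}}{\Pi_C(t)},\qquad c(t,\xi)=\frac{\sqrt{|t\xi|}}{|t-\xi|}.$$
Let $l^C_\xi$, $\xi\in C$, be the Lagrange basis polynomials for the nodes $C$. Their product formula gives
$$w_C(t)\,|l^C_\xi(t)|=w_C(\xi)\,c(t,\xi)\qquad(\xi\in C,\ t\notin C).\tag{14}$$

A finite set $Z$ of positive numbers is called *$\kappa$-separated* if the ratio of any two consecutive elements is at least $e^{1/\kappa}$. Put
$$\sigma=\frac12+\pi\kappa,\qquad\Gamma=2e^{\pi^2\kappa/2},\qquad\text{so that}\quad\sigma^2\Gamma^2=(1+2\pi\kappa)^2e^{\pi^2\kappa}.\tag{15}$$

**Lemma 5.1.** *Let $Z$ be $\kappa$-separated, and let $A_0$ be obtained from $Z$ by deleting its $s\ge0$ largest elements. Let $R\ge9$, and let $A_1$ be a finite, possibly empty, subset of $[R\max Z,\infty)$. Put $A=A_0\cup A_1$, $B=-Z$ and $w=w_A$. Then every polynomial $p$ of degree less than $|A|$ satisfies*
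$$\|p\|_B\le\sigma\|p\|_A,\tag{16}$$
$$\|p\|_{A_0}\le\sigma\Gamma^2\|p\|_B+2\sigma\Gamma R^{-s}\|p\|_{A_1}.\tag{17}$$

*Proof.* For $z,\xi>0$ we have $c(-z,\xi)=1/(2\cosh(\frac12\log(z/\xi)))$. Hence, for $\xi\in Z\cup A_1$,
$$\sum_{z\in Z}c(-z,\xi)\le\frac12+2\sum_{j\ge1}\frac1{2\cosh(j/(2\kappa))}\le\sigma.\tag{18}$$
Interpolating $p$ at the nodes $A$ and applying (14) and (18), we obtain (16).

To prove (17), interpolate $p$ at the nodes $C=B\cup A_1$. This is possible because $|C|\ge|A|$. We have $w=\chi w_C$, where $\chi=\Pi_B/\Pi_{A_0}$. So (14) gives, for $x\in A_0$,
$$|p(x)|w(x)\le\sum_{\xi\in C}|p(\xi)|w(\xi)\,\frac{\chi(x)}{\chi(\xi)}\,c(x,\xi).\tag{19}$$
For $z\in Z$ it follows from (6) that
$$\frac{\Pi_Z(-z)}{\Pi_Z(z)}=2\prod_{z'\in Z,\ z'\ne z}\frac{z+z'}{|z-z'|}\le2\prod_{j\ge1}\coth^2\frac j{2\kappa}\le\Gamma.$$

We estimate $\chi$ on the three sets of nodes. For $x\in A_0$ we have $\Pi_{A_0}(x)\ge\Pi_Z(x)$, since the deleted elements exceed $x$. Thus $\chi(x)\le\Gamma$. For $z\in Z$ we have $\Pi_{A_0}(-z)\le\Pi_Z(-z)$ and $\Pi_B(-z)=\Pi_Z(z)$. Thus $1/\chi(-z)\le\Gamma$. For $y\in A_1$,
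$$\frac1{\chi(y)}\le\prod_{z\in Z\setminus A_0}\Big(1+\frac yz\Big)^{-1}\le R^{-s}.$$
Finally, $c(x,-z)=c(-x,z)$ and $c(x,y)\le2c(-x,y)$. Summing (19) over $x\in A_0$ and using (18), we get (17). $\square$

The case $A_1=\emptyset$ gives a bound which is sufficient for bounded $m$.

**Proposition 5.1.** *Let $Z$ be a $\kappa$-separated set with $d+1$ elements. If $d_m(Z\cup(-Z))\le d$, then $m\le e^{23\kappa}$.*

*Proof.* Apply Lemma 5.1 with $s=0$ and $A_1=\emptyset$. By (16), condition (12) holds with $\lambda=1/\sigma$, so Lemma 4.1 gives
$$\sum_iE_{\{i\}}\le\sigma E_\emptyset.\tag{20}$$
Applying (17) to the $i$-th variable, we get $E_\emptyset\le\sigma\Gamma^2E_{\{i\}}$. Since $E_\emptyset>0$, it follows that $m\le\sigma^2\Gamma^2\le e^{(4\pi+\pi^2)\kappa}\le e^{23\kappa}$. $\square$

The next proposition is the main step of the paper.

**Proposition 5.2.** *For each $\gamma\in(0,1/4]$ there is a constant $C_\gamma$ with the following property. Let $s,k,d,J,K$ be positive integers such that $J\ge s$ and*

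1) $\gamma m>4(1+2\pi s)^2e^{\pi^2s}$;

2) $C_\gamma\,e^{k/s}(1+d/s)^2\le K/J$;

3) $d\le(1-2\gamma)mk$.

*Then $d_m(W_{J,K})>d$.*

*Proof.* Let $\theta=6^{-1/\gamma}$, so that $\theta\le\gamma/4$. Define $\sigma$ and $\Gamma$ by (15) with $\kappa=s$. Choose $R\ge9$, depending only on $\gamma$, such that
$$2\sigma\Gamma R^{-s}\le\theta,\qquad2s(e^3/R)^s\le\theta\qquad\text{for all }s\ge1,\tag{21}$$
and put $C_\gamma=30R$.

*Step 1: the nodes.* Let $z_1=J$ and $z_{j+1}=\lceil e^{1/s}z_j\rceil$. Put
$$Z=\{z_1,\dots,z_{k+2s}\},\qquad A_0=\{z_1,\dots,z_{k+s}\}.$$
The set $Z$ is $s$-separated. Since $z_{j+1}+s\le e^{1/s}(z_j+s)$, we have $\max Z\le15Je^{k/s}$. Let $a=R\max Z/s^2$ and
$$A_1=\{y_s,\dots,y_{s+d}\},\qquad y_i=\lceil ai^2\rceil.$$
Since $a\ge R/s$, we have $a|i^2-j^2|\ge2R$ for distinct $i,j\ge s$. So $A_1$ has $d+1$ elements. They are at least $R\max Z$, and by 2) they are at most $2a(s+d)^2\le K$. Thus Lemma 5.1 applies to polynomials of degree at most $d$, and $A\cup B\subseteq W_{J,K}$.

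*Step 2: an estimate on $A_1$.* We show that
$$1/\Pi_{A_1}(y_i)\le e^{3s}(i/s)^{2s-2}.\tag{22}$$
With $n=s+d$ we have
$$\prod_{1\le j\le n,\ j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac{(n-i)!\,(n+i)!}{2\,(n!)^2}\ge\frac12.$$
The product of the factors with $j<s$ is at most $i^{2s-2}/((s-1)!)^2\le(ei/s)^{2s-2}$. For $j\ge s$, $j\ne i$, the effect of rounding is bounded by
$$\Big|1-\frac{y_i}{y_j}\Big|\ge\frac{a|j^2-i^2|-1}{aj^2+1}\ge\Big|1-\frac{i^2}{j^2}\Big|\exp\Big(-\frac2{a(j-i)^2}-\frac1{aj^2}\Big).$$
The product of the exponential factors is at least $e^{-9/a}\ge e^{-s}$. Hence $1/\Pi_{A_1}(y_i)\le2e^s(ei/s)^{2s-2}$, which implies (22).

*Step 3: the operator.* For $p\in\mathbb R^{A_0}$ and $y\in A_1$ put
$$(\mathcal Ep)(y)=\sum_{x\in A_0}p(x)\Big(\frac xy\Big)^sl^{A_0}_x(y).$$
If $p$ is a polynomial of degree less than $k$, then $t^sp(t)$ has degree less than $|A_0|$, so $(\mathcal Ep)(y)=p(y)$. Since $w=w_{A_0}/\Pi_{A_1}$, it follows from (14) that the norm of $\mathcal E$ equals
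$$\max_{x\in A_0}\ \sum_{y\in A_1}\frac{\Pi_{A_1}(x)}{\Pi_{A_1}(y)}\Big(\frac xy\Big)^sc(x,y).$$
Here $\Pi_{A_1}(x)\le1$, $c(x,y)\le1$ and $x/y_i\le s^2/(Ri^2)$. By (22) and (21), the norm is at most
$$(e^3/R)^s\sum_{i\ge s}\frac{s^2}{i^2}\le2s(e^3/R)^s\le\theta.$$
Thus $\mathcal E$ satisfies the assumptions of Lemma 4.2.

*Step 4: the contradiction.* Assume that $d_m(W_{J,K})\le d$. Then some polynomial $P$ of degree at most $d$ separates $(A,B)$. As before, (16) and Lemma 4.1 give (20). Applying (17) to the $i$-th variable and using (21), we get
$$G_i\le\sigma\Gamma^2E_{\{i\}}+\theta E_\emptyset.$$
Summing over $i$ and using Lemma 4.2 and (20), we obtain
$$\frac{\gamma m}2E_\emptyset\le\sum_iG_i\le\sigma^2\Gamma^2E_\emptyset+\frac{\gamma m}4E_\emptyset.$$
Since $E_\emptyset>0$, this gives $\gamma m\le4\sigma^2\Gamma^2$, which contradicts 1). $\square$

## 6 THE LEAST DEGREE OF A CONVOLUTION POLYNOMIAL

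First we choose the parameters in Proposition 5.2.

**Lemma 6.1.** *There are positive absolute constants $m_0$, $\delta_0$, $c_0$ with the following property. Let $J\ge\log m$ and $\delta=J/K$. If $m\ge m_0$ and $\delta\le\delta_0$, then $d_m(W_{J,K})\ge c_0\Phi(m,\delta)$. Moreover,*
$$d_m(W_{J,K})\ge(\pi^{-2}-o(1))\,Lm\log m\qquad(m\to\infty,\ m^2\delta\to0).$$

*Proof.* Take $\gamma=1/4$ and $s=\lfloor(\log m)/20\rfloor$. For large $m$, condition 1) of Proposition 5.2 holds and $s\ge(\log m)/40$. Let $d=d_m(W_{J,K})$ and $k=\lceil2d/m\rceil$, so that 3) holds.

Assume that $d<c_0\Phi(m,\delta)$, where $c_0\le1/80$. With $y=1/(m\sqrt\delta)$ we have
$$k/s\le1+\log(1+y),\qquad d/s\le40c_0\,m\log(1+y).$$
Since $\delta m^2=y^{-2}$ and $(1+y)\log^2(1+y)\le y^2$, it follows that
$$\delta\,e^{k/s}(1+d/s)^2\le2e\big(\delta+\sqrt\delta+1600c_0^2\big).$$
If $\delta_0$ and $c_0$ are small enough, then 2) holds. Proposition 5.2 now gives $d_m(W_{J,K})>d$, a contradiction.

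For the second assertion fix $\gamma\in(0,1/4]$ and take
$$s=\lfloor(1-\gamma)\pi^{-2}\log m\rfloor,\qquad k=\lfloor(1-\gamma)sL\rfloor,\qquad d=\lfloor(1-2\gamma)mk\rfloor.$$
Condition 1) holds for large $m$. Condition 2) holds for large $L$, because its left-hand side is at most $C_\gamma e^{(1-\gamma)L}(1+mL)^2$, while $K/J=m^2e^L$. Thus $d_m(W_{J,K})>d$. It remains to let $\gamma\to0$. $\square$

**Theorem 6.1.** *For all $m\ge2$ and $0<\delta\le1/2$,*
$$d_m(V_\delta)\asymp m\log m\,\log\Big(1+\frac1{m\sqrt\delta}\Big).$$
*As $m\to\infty$ and $m^2\delta\to0$,*
$$d_m(V_\delta)\sim\frac1{\pi^2}\,m\log m\,\log\frac1{m^2\delta}.$$
*Both estimates are attained by two-step polynomials.*

*Proof.* The upper bounds are given by Proposition 3.1.

Let $J=\lceil\log m\rceil$ and $K=\lfloor J/\delta\rfloor$. Then $\delta\le J/K\le2\delta$ and $K^{-1}W_{J,K}\subset V_\delta$. Lemma 6.1 gives the asymptotic lower bound, and also the order when $m\ge m_0$ and $\delta\le\delta_0/2$.

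In the remaining cases let $d=d_m(V_\delta)$. Apply Proposition 5.1 to $Z=\{\delta^{j/d}:0\le j\le d\}$ with $\kappa=d/\log(1/\delta)$. We get $23d\ge\log m\,\log(1/\delta)$. If $m<m_0$ or $\delta>\delta_0/2$, the right-hand side is of order $\Phi(m,\delta)$. $\square$

**Theorem 6.2.** *For all $m\ge2$ and $K\ge1$,*
$$d_m(W_K)\asymp\begin{cases}K,&K\le\log m,\\ \sqrt{K\log m},&\log m\le K\le m^2\log m,\\ m\log m\,\log\dfrac{2K}{m^2\log m},&K\ge m^2\log m.\end{cases}\tag{23}$$
*If $m\to\infty$ and $K/(m^2\log m)\to\infty$, then the ratio of $d_m(W_K)$ to the last expression tends to $\pi^{-2}$. Both estimates are attained by two-step polynomials.*

*Proof.* Let $J=\lceil\log m\rceil$. For $K\ge J$ the right-hand side of (23) is of order $\Phi(m,J/K)$, by (5). So the upper bounds follow from Proposition 3.2. If $m\ge m_0$ and $K\ge J/\delta_0$, the lower bounds follow from Lemma 6.1. Two cases remain.

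Let $m<m_0$. The required order is $\log(2K)$. Put $b=\lceil e^{34}\rceil$ and $j=\lfloor\log_bK\rfloor$. The set $\{1,b,\dots,b^j\}$ is $(1/34)$-separated, and $e^{23/34}<2\le m$. By Proposition 5.1, $d_m(W_K)\ge j+1$.

Let $K<J/\delta_0$. The required order is $K$. Put $J'=\lfloor\delta_0K\rfloor$ and $m'=\lfloor e^{J'}\rfloor$, so that $m'\le m$. If $m'<m_0$, then $K$ is bounded and $d_m(W_K)\ge1$ suffices. Otherwise Lemma 6.1 gives
$$d_m(W_K)\ge d_{m'}(W_{J',K})\ge c_0\Phi(m',1)\asymp\log m'\asymp K.\qquad\square$$

The *threshold degree* of a Boolean function is the least degree of a real polynomial whose sign represents it.

**Corollary 6.1.** *Let $m\ge2$ and let $n$ be odd. The threshold degree of the conjunction of $m$ majority functions on disjoint sets of $n$ variables has the order* (23) *with $K=n$. The asymptotic formula of Theorem* 6.2 *holds for it as well.*

*Proof.* The case $n=1$ is trivial. Let $t_i$ be the number of ones in the $i$-th block. Substituting $z^i=n-2t_i$ into a convolution polynomial, we see that the threshold degree is at most $d_m(W_n)$. Conversely, averaging a representing polynomial over the permutations of each block gives a polynomial in $t_1,\dots,t_m$ with the same signs and no larger degree [13]. The substitution $z^i=(n-1)/2-t_i$ shows that this degree is at least $d_m(W_{(n-1)/2})$. $\square$

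In particular, for fixed $c>0$ and $m\le n^{1/2-c}$, the bound $O(m\log m\log n)$ given by the construction of [2] is optimal in order.

## 7 POLYNOMIAL AUXILIARY FUNCTIONS AND THE DUALITY GAP

We return to the problem $P(f,g)$. A polynomial which is negative on $\mathcal H^-$ will be called a *separation polynomial*. The problem is called *normalized* if
$$f(x)\ge\rho-1,\qquad g^i(x)\ge-1\qquad(x\in X,\ i=1,\dots,m).$$
Data that are bounded from below can always be normalized by scaling. Let
$$\beta(\delta)=\inf\{f(x):x\in X,\ \|g(x)_+\|\le\delta\}$$
be the perturbation function.

**Proposition 7.1.** *Let $0<\delta\le1$. There is a single separation polynomial $h$, a positive multiple of a two-step convolution, which certifies every $\eta\le\beta(\delta)-\delta$ for every normalized problem with $m$ constraints. Its degree satisfies both estimates of Proposition* 3.1.

*Proof.* Take $q$ from Proposition 3.1, with $m+1$ in place of $m$ and $\delta/4$ in place of $\delta$. These changes affect neither estimate of the degree. For $y=(u,v)$ put $h(y)=q(z)$, where $z^i=y^i/2-\delta/4$.

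By (8), $h(y)<0$ if $y\le0$. Also $h(y)>0$ if all coordinates of $y$ are at least $-1$ and one of them is at least $\delta$. Let $\eta\le\beta(\delta)-\delta$ and $x\in X$. Since $\eta\le\rho$, all coordinates of $(f(x)-\eta,g(x))$ are at least $-1$. Moreover, either some $g^i(x)>\delta$, or $f(x)-\eta\ge\delta$. Hence $M(x,\eta)>0$. $\square$

So the gap tends to zero as the degree grows, whenever $\beta$ is lower semicontinuous at the origin. To speak of a rate we fix the behaviour of $\beta$. Let $\mathcal P_m$ be the class of normalized problems with $m$ constraints which are *calm* with constant one, that is,
$$f(x)+\|g(x)_+\|\ge\rho\qquad(x\in X).$$
Up to scaling of $f$, this says that the classical penalty function is exact [5].

Let $\mathcal D(m,\varepsilon)$ be the least $d$ such that, for each problem in $\mathcal P_m$, some separation polynomial of degree at most $d$ certifies $\rho-\varepsilon$. Let $\mathcal D_+(m,\varepsilon)$ be the same quantity for separation polynomials of the form $u+p(v)$.

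**Theorem 7.1.** *Let $m\ge2$ and $0<\varepsilon\le1/4$. Then:*

1) *$\mathcal D(m,\varepsilon)$ satisfies* (2) *and* (3)*. Both are attained by a positive multiple of a two-step convolution which does not depend on the problem;*

2) $\mathcal D_+(m,\varepsilon)\asymp\varepsilon^{-1/2}\log m$.

*Proof.* Both lower bounds will be obtained from one problem of concave minimization:
$$X=[0,1]\times[-1,1]^m,\qquad f(t,v)=t-\|v_+\|,\qquad g(t,v)=v.\tag{24}$$
It belongs to $\mathcal P_m$, and $\rho=0$.

1) For a problem in $\mathcal P_m$ we have $\beta(\delta)\ge\rho-\delta$. So Proposition 7.1 with $\delta=\varepsilon/2$ gives the upper bounds.

Let $h$ certify $-\varepsilon$ for (24), and put $q(v)=h(-\varepsilon,v)$. Then $q(v)<0$ for $v\le0$. If $v\in[-1,1]^m$ and $\|v_+\|\ge2\varepsilon$, we evaluate (1) at $t=\|v_+\|-2\varepsilon$ and get $q(v)\ge0$. Hence $\deg h\ge d_m(V_{2\varepsilon})$, and Theorem 6.1 applies.

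2) Let $\nu$ be the least even integer with $\nu^2\varepsilon\ge32$, and let $\ell$ be the least odd integer with $5^{\ell-1}\ge m$. Put
$$p(v)=\frac\varepsilon{2m}\sum_{i=1}^m\big(F_\nu(v^i)^\ell-1\big).$$
By (7), $p(v)\le0$ for $v\le0$, and $p\ge-\varepsilon/2$ on $[-1,\infty)^m$. Also $F_\nu(t)\ge10t/\varepsilon\ge5$ for $t\ge\varepsilon/2$. It follows that
$$p(v)\ge\|v_+\|-\varepsilon\tag{25}$$
on $[-1,\infty)^m$. Thus $u+p(v)$ certifies $\rho-\varepsilon$ for every problem in $\mathcal P_m$. Its degree is $O(\varepsilon^{-1/2}\log m)$.

Conversely, let $u+p(v)$ be a separation polynomial of degree $d$ which certifies $-\varepsilon$ for (24). Then $p(v)\le0$ for $v\le0$, and (25) holds on $[-1,1]^m$.

Let $\xi_0,\dots,\xi_d$ be the extremal points of $T_d(1+2t)$ on $[-1,0]$. Let $a_j$ be the values of the corresponding Lagrange basis polynomials at $4\varepsilon$. Their signs alternate, so
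$$\sum_ja_j=1,\qquad\sum_j|a_j|=T:=T_d(1+8\varepsilon)\le e^{4d\sqrt\varepsilon}.$$
Move the terms with $a_j<0$ to the other side of the interpolation formula and divide by $(T+1)/2$. We obtain two probability measures with the same moments up to order $d$. The first is supported on $[-1,0]$. The second has mass $\tau=2/(T+1)$ at $4\varepsilon$ and the rest on $[-1,0]$.

The integrals of $p$ over the $m$-fold products of these measures coincide. The first integral is nonpositive, so (25) gives
$$0\ge4\varepsilon\big(1-(1-\tau)^m\big)-\varepsilon.$$
Hence $m\tau\le\log(4/3)$, and so $T\ge m$. Therefore $d\ge\log m/(4\sqrt\varepsilon)$. $\square$

**Remark 7.1.** *Suppose that $f-\eta$ and all $g^i$ take integer values in $[-K,K]$. A polynomial $h$ which, among the integer points of this cube, is negative exactly on $\mathcal H^-$ gives an exact test: $\inf_xM(x,\eta)\ge0$ if and only if $\eta\le\rho$. The least degree of such a polynomial is at least $d_{m+1}(W_K)$. Taking $h(u,v)=q(2u+1,2v^1-1,\dots,2v^m-1)$ shows that it is at most $d_{m+1}(W_{2K+1})$. Thus it has the order* (23).

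**Remark 7.2.** *The results concern the degree in the worst case. A particular problem may need much less, and nothing is claimed about the size of the coefficients or the cost of minimizing* (1)*. The polynomials constructed here need not preserve convexity. The asymptotic constant has been found only for $m\to\infty$ and $m^2\varepsilon\to0$; in the other ranges we have determined the order only.*

## REFERENCES

[1] L. Baldi and B. Mourrain (2023). On the effective Putinar's Positivstellensatz and moment approximation, *Mathematical Programming*, **200**, 71–103.

[2] R. Beigel, N. Reingold and D. Spielman (1995). PP is closed under intersection, *J. Computer and System Sciences*, **50**, 191–202.

[3] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka (1999). Bounds for small-error and zero-error quantum algorithms. In: *Proc. 40th IEEE Symposium on Foundations of Computer Science*, 358–368.

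[4] M. Bun and J. Thaler (2015). Hardness amplification and the approximate degree of constant-depth circuits. In: *Automata, Languages, and Programming* (Lecture Notes in Computer Science, 9134), 268–280. Springer.

[5] J.V. Burke (1991). An exact penalization viewpoint of constrained optimization, *SIAM J. Control and Optimization*, **29**, 968–998.

[6] M.V. Dolgopolik (2017). A unified approach to the global exactness of penalty and augmented Lagrangian functions I: Parametric exactness. arXiv:1709.07073.

[7] Yu.G. Evtushenko, A.M. Rubinov and V.G. Zhadan (2001). General Lagrange-type functions in constrained global optimization. Part I: Auxiliary functions and optimality conditions, *Optimization Methods and Software*, **16**, 193–230.

[8] F. García-Castaño and M.Á. Melguizo-Padial (2026). Norm-cone conjugation for nonconvex optimization: Scalar duality and exact distance penalization. arXiv:2607.13495.

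[9] F. Giannessi (1984). Theorems of the alternative and optimality conditions, *J. Optimization Theory and Applications*, **42**, 331–365.

[10] A.R. Klivans, R. O'Donnell and R.A. Servedio (2004). Learning intersections and thresholds of halfspaces, *J. Computer and System Sciences*, **68**, 808–840.

[11] A.R. Klivans and R.A. Servedio (2008). Learning intersections of halfspaces with a margin, *J. Computer and System Sciences*, **74**, 35–48.

[12] J.B. Lasserre (2013). A Lagrangian relaxation view of linear and semidefinite hierarchies, *SIAM J. Optimization*, **23**, 1742–1756.

[13] M. Minsky and S. Papert (1969). *Perceptrons*. MIT Press, Cambridge, MA.

[14] D.J. Newman (1964). Rational approximation to $|x|$, *Michigan Mathematical Journal*, **11**, 11–14.

[15] R. O'Donnell and R.A. Servedio (2010). New degree bounds for polynomial threshold functions, *Combinatorica*, **30**, 327–358.

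[16] A.M. Rubinov and X.Q. Yang (2003). *Lagrange-type Functions in Constrained Non-Convex Optimization*. Kluwer Academic Publishers.

[17] A.A. Sherstov (2013). The intersection of two halfspaces has high threshold degree, *SIAM J. Computing*, **42**, 2329–2374.

[18] A.A. Sherstov (2018). Breaking the Minsky–Papert barrier for constant-depth circuits, *SIAM J. Computing*, **47**, 1809–1857.

[19] A.A. Sherstov (2020). Algorithmic polynomials, *SIAM J. Computing*, **49**, 1173–1231.
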